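# Limits of the Capacity Function as a Measure of Query Complexity within the Exact Learning Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exact learner identifies a hidden member of a concept class $\mathcal{C}$ by asking queries. The capacity function (growth function) of $\mathcal{C}$ yields general lower bounds on the number of queries, and the halving algorithm yields the upper bound $\log|\mathcal{C}|$. We show that the capacity function, however slowly it grows, never implies a substantially better upper bound. Every class over $n$ instances with $\log|\mathcal{C}|\ge\log^3 n$ can be enlarged, at most doubling each value of its capacity function, to a class that requires $\Omega(\log|\mathcal{C}|/(\log\log n)^5)$ equivalence queries. An analogous statement holds when arbitrary queries with $k$ answers are also allowed. The same methods determine how far the query complexity can exceed the general lower bound of Klasner and Simon. The worst ratio is $\min\{\log n,(\log n/\log k)^2\}$, up to a power of its own logarithm. The last section shows that learning in two phases, which is asymptotically optimal for the powerset, can lose the entire benefit of the $k$-ary queries on other classes.

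**Key words:** Query learning; Capacity function; Littlestone dimension; Traces of set systems; Lower bounds.

# 1 Introduction

## 1.1 Equivalence Queries, $k$-ary Queries and Shattered Trees

We work in Angluin's model of exact learning [3]. A *concept class* is a family $\mathcal{C}\subseteq 2^X$, where the *domain* $X$ consists of $n$ *instances*. The learner must identify a target $C\in\mathcal{C}$ and may use two kinds of queries.

**Equivalence Query (EQ)** The learner names any set $M\subseteq X$. Unless $M=C$, an adversary returns a *counterexample* from $M\Delta C$.

**$k$-ary Query** The learner asks any question about $C$ that has at most $k$ possible answers. Membership queries are a special case with $k=2$.

The *version space* consists of the concepts that agree with the answers given so far. Learning ends when only one concept is left. We write $R_{EQ}(\mathcal{C})$ for the optimal worst-case number of queries when only EQs are allowed, and $R_k(\mathcal{C})$ when both kinds are allowed. Computation is free, and $\log$ has base 2.

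A *shattered tree* is a complete binary tree with instances at its inner nodes and concepts at its leaves, such that a concept below a node contains the instance of that node exactly if it lies in the right subtree. By [15], $R_{EQ}(\mathcal{C})$ is the largest depth of a shattered tree. This number is now called the *Littlestone dimension*.

## 1.2 The Capacity Function and the General Bounds

The *trace* of $\mathcal{C}$ on $Y\subseteq X$ is $\mathcal{C}\sqcap Y=\{C\cap Y\mid C\in\mathcal{C}\}$. The *capacity function* is
$$\Phi_{\mathcal{C}}(m)=\max_{|Y|=m}|\mathcal{C}\sqcap Y|,$$
and the *VC-dimension* $d=d(\mathcal{C})$ is the largest $m$ with $\Phi_{\mathcal{C}}(m)=2^m$. Put $\Phi_t(m)=\sum_{i\le t}\binom mi$. Sauer's Lemma [17] gives $|\mathcal{C}|\le\Phi_d(n)\le(en/d)^d$.

The halving algorithm and $k$-ary search show that
$$R_{EQ}(\mathcal{C})\le\log|\mathcal{C}|\quad\text{and}\quad R_k(\mathcal{C})\le\lceil\log_k|\mathcal{C}|\rceil. \tag{1}$$
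In the other direction, Klasner and Simon [12] proved
$$R_k(\mathcal{C})\ge L_k(\mathcal{C}):=\max_{0\le m\le n}\Big(\log_k\Phi_{\mathcal{C}}(m)+\min_{0\le t\le m}\big(t-\log_k\Phi_t(m)\big)\Big). \tag{2}$$
In particular, $R_k(\mathcal{C})\ge\kappa_k d$, where
$$\kappa_k=\log_k\frac{2k}{k+1}\ge\frac{0.4}{\log k}.$$

## 1.3 New Results and Related Work

Bound (2) extends results of Maass and Turán [16] and of Auer and Long [4]. It is nearly exact for the powerset [12]. This leaves open how much the capacity function says about an arbitrary class.

The usual classes with small VC-dimension and large query complexity are products of halfintervals. They require about $d\log(n/d)$ EQs, but their capacity function also grows about as fast as Sauer's Lemma permits. One might therefore hope that a class with few traces on small subdomains is easier to learn than (1) suggests.

Large families with few traces have been studied by Bollobás and Radcliffe [5], by Alon, Moshkovitz and Solomon [2] for subdomains of size $n^{1-o(1)}$, and by Bukh and Goaoc [6] for subdomains of fixed size. See [14] for a survey. In those problems one may assume that the family is closed under taking subsets. Such a family is learned with $d$ EQs, so this work does not decide whether few traces force easy learning.

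Our main result (Theorem 3.5) shows that they do not. For every class $\mathcal{C}$ with $\log|\mathcal{C}|\ge\log^3n$, there is a class $\mathcal{C}'$ over the same domain with
$$\Phi_{\mathcal{C}'}(m)\le\Phi_{\mathcal{C}}(m)\ \text{ for all } m,\qquad R_{EQ}(\mathcal{C}')=\Omega\Big(\frac{\log|\mathcal{C}|}{(\log\log n)^5}\Big). \tag{3}$$
The corresponding bound on $R_k(\mathcal{C}')$ holds for all $k$ simultaneously. Thus, up to the factor $(\log\log n)^5$, the bounds (1) are the best upper bounds that follow from the capacity function. This holds for each capacity function in the stated range separately. We do not know whether the factor or the size condition can be removed.

We also obtain the following results.

1. One value of the capacity function controls the size of the class (Lemma 2.2). For $ed<m\le n$,
$$|\mathcal{C}|\le\Phi_{\mathcal{C}}(m)^{A(A+1)},\qquad A=\frac{\log(n/d)}{\log(m/(ed))}.$$
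This limits the renewed growth of the capacity function that is discussed at the end of [12].

2. Let $2\le k\le n$ and $\gamma=\min\{\log n,(\log_kn)^2\}$. Bound (2) is within a factor $O(\gamma)$ of the query complexity of every class, and some classes exceed it by a factor $\Omega(\gamma/\log^5(2\gamma))$ (Theorem 3.7). Halfintervals exhibit only a factor of order $\log_kn$.

3. The learner for the powerset in [12, 16] asks all $k$-ary queries first and all EQs afterwards. Other classes need a number of alternations that is linear in their query complexity. With fewer alternations the learner loses a factor close to $1/\kappa_k$, which is the largest possible loss (Theorem 4.1).

Several ingredients have known origins. Lemma 2.2 uses the compression lemma of Alon [1] and Frankl [9]. Its greedy order of instances, and the counting in Lemma 3.2, follow Kleitman and Winston [13]. Random subsets of orthogonality graphs were used by Conlon and Ferber [7], and sparse matrices of low rank were counted through their bases in [11]. The dyadic layout in Subsection 3.2 is that of the tree codes of Evans, Klugerman and Schulman (see [10]).

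# 2 Two General Inequalities

Subsection 2.1 reduces lower bounds on $R_k$ to lower bounds on $R_{EQ}$. Subsection 2.2 shows how many traces a class of given size must have. The construction in Section 3 will have to stay below this number.

## 2.1 Elimination of $k$-ary Queries

For $k=2$, the following lemma is the theorem of Auer and Long [4].

**Lemma 2.1** $R_k(\mathcal{C})\ge\kappa_kR_{EQ}(\mathcal{C})$.

**Proof** Fix a shattered tree of depth $B=R_{EQ}(\mathcal{C})$. The *value* of a node of height $j$ is $(k/(k+1))^j$ times the number of leaves below it whose concepts are in the version space. Let $W$ be the largest value. Initially $W\ge(2k/(k+1))^B$, and $W\le1$ when learning ends.

Suppose that $W>1$ is attained at $v$, which must be an inner node. Each $k$-ary query has an answer that leaves $v$ with value at least $W/k$. The values of the children of $v$ sum to $(1+1/k)W$ and neither exceeds $W$, so both are at least $W/k$. Given an EQ, the instance at $v$ is a counterexample for all concepts below one of the children. Hence the adversary can ensure that each query divides $W$ by at most $k$. •

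## 2.2 Extrapolation of the Capacity Function

We use the following result of [1, 9]. For every class $\mathcal{C}$ there is a class $\mathcal{F}$ over the same domain, closed under taking subsets, with $|\mathcal{F}|=|\mathcal{C}|$ and $|\mathcal{F}\sqcap Y|\le|\mathcal{C}\sqcap Y|$ for all $Y$.

**Lemma 2.2** *Let $d=d(\mathcal{C})\ge1$, $ed<m\le n$, and $A=\log(n/d)/\log(m/(ed))$. Then*
$$\log|\mathcal{C}|\le A(A+1)\log\Phi_{\mathcal{C}}(m).$$

**Proof** Put $b=\log\Phi_{\mathcal{C}}(m)$, and take $\mathcal{F}$ as above. Its members have at most $d$ elements.

Choose $F\in\mathcal{F}$ uniformly and reveal it one instance at a time. Always take an unrevealed instance whose conditional probability of belonging to $F$ is smallest, breaking ties by a fixed rule. Let $\xi_z$ be the bit revealed when $z$ instances remain, and let $\eta_z$ be its entropy given the earlier bits. Then
$$\sum_{z=1}^n\eta_z=\log|\mathcal{C}|,\qquad\sum_{z\le m}\eta_z\le b.$$
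The second inequality holds because, given the earlier bits, the last $m$ bits describe a trace on a fixed set of size $m$.

The conditional probability that $\xi_z=1$ is at most $d/z$. Hence $\eta_z\ge\mathrm{E}[\xi_z]\log(z/d)$. For $z>m$, define
$$\sigma=\log\frac m{ed},\qquad a_z=\frac{\log(z/d)}\sigma\in(1,A],\qquad\nu_z=\frac{\eta_z}{a_z}.$$
Thus $\sigma\mathrm{E}[\xi_z]\le\nu_z$. We claim that, for every real $x\in[1,A]$,
$$\sum_{z>m:\ x-1\le a_z\le x}\nu_z(1-x+a_z)\le b. \tag{4}$$

Assume that the sum is nonempty, and let $z_1$ be its largest index. Condition on the bits preceding $\xi_{z_1}$. Let $Z$ be the set of the $z_1$ unrevealed instances, and put $\lambda=m/(ez_1)$. A random $m$-subset of $Z$ contains a given subset of size $s\le d$ with probability $\binom ms/\binom{z_1}s\ge\lambda^s$. Therefore
$$\sum_{S\in\mathcal{F},\,S\subseteq Z}\lambda^{|S|}\le2^b.$$
Let $T$ consist of the elements of $F$ revealed at the steps occurring in (4). Then $T\in\mathcal{F}$, $T\subseteq Z$, and $T$ determines the bits of these steps. By Jensen's inequality, its entropy satisfies $H(T)-\mathrm{E}|T|\log(1/\lambda)\le b$. We now average over the conditioning and use
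$$\log(1/\lambda)=(a_{z_1}-1)\sigma\le(x-1)\sigma.$$
This proves (4).

Integrate (4) against $2x\,dx$ over $[1,A]$, and add $A$ times (4) at $x=A$. The right side becomes $(A^2-1+A)b$. With $\theta=\max\{0,1-A+a_z\}\le1$, the coefficient of $\nu_z$ on the left is at least $a_z(1-\theta^2)+A\theta\ge a_z$. Hence $\sum_{z>m}\eta_z\le(A^2+A-1)b$, and the lemma follows. •

# 3 Hard Classes with Few Traces

We construct a class whose concepts are indexed by bit strings $x$. The bit $x_l$ can be read only at instances whose names depend on $x_1,\dots,x_{l-1}$. An adversary can follow these names and force one EQ per bit. A fixed subdomain, however, can contain many of the names only if most of the earlier bits are fixed as well.

The difficulty is that the names themselves create traces. Subsection 3.1 supplies names that create very few. Subsections 3.2 and 3.3 define and analyze the class, and Subsections 3.4 and 3.5 derive the theorems.

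## 3.1 A Sparse Set of Vectors

Throughout this section, $r$ is a sufficiently large integer and $w=\lceil r^2/2\rceil$. Equip $V=\mathbb{F}_2^r\times\mathbb{F}_2^r$ with the nondegenerate alternating form
$$\omega((u,v),(u',v'))=u\cdot v'+v\cdot u'.$$
Orthogonality refers to $\omega$. A *Lagrangian* is an $r$-dimensional subspace whose vectors are pairwise orthogonal. The graph of each symmetric $r\times r$ matrix is a Lagrangian, so there are at least $2^{r(r+1)/2}\ge2^{w+1}$ of them.

**Lemma 3.1** *There are disjoint sets $S_1,\dots,S_{r^3}\subseteq V$, with union $S$, and a family $\mathcal{L}$ of $2^w$ Lagrangians such that the following holds.*

1. *Every $T\subseteq S$ with $|T|\ge6r^4$ contains a vector that is non-orthogonal to more than $|T|/10$ members of $T$.*
2. *Every $\Lambda\in\mathcal{L}$ meets every $S_l$.*
3. *For $\Lambda\in\mathcal{L}$, any set of $2r$ vectors from $S\cap\Lambda$ is contained in at most $2^r$ Lagrangians.*

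**Proof** Assign the vectors of $V$ independently. A vector goes into $S_l$ with probability $r2^{-r}$ for each $l$, and into none of the sets otherwise. It thus belongs to $S$ with probability $r^42^{-r}$.

Call a sequence $y_1,\dots,y_s\in V$ *bad* if each term is non-orthogonal to at most $s/10$ terms. We count bad sequences. Let $U$ be the span, $U_0=U\cap U^\perp$, and $\rho=\dim(U/U_0)$. From $\dim U_0\le2r-\dim U$ we get
$$\dim U_0\le r-\rho/2.$$
Specify $U$, together with $\rho$ vectors from the sequence that form a basis of $U/U_0$. There are at most $2^{8r^2}$ choices. For each of these $\rho$ vectors, specify the indices of the terms that are non-orthogonal to it. There are at most $\sum_{i\le s/10}\binom si\le2^{s/2}$ choices per vector. These data determine every $y_i$ modulo $U_0$. The number of bad sequences is therefore at most
$$2^{8r^2}\cdot2^{\rho s/2}\cdot2^{(r-\rho/2)s}=2^{8r^2+rs}.$$
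For $s\ge6r^4$, the expected number of bad $s$-subsets of $S$ is at most
$$2^{8r^2}r^{4s}/s!\le2^{8r^2}(er^4/s)^s\le2^{8r^2-s}.$$
Summing over $s$ shows that Property 1 holds with probability $1-o(1)$.

Now fix a Lagrangian $\Lambda$. It misses some $S_l$ with probability at most $r^3e^{-r}$. Put $j=\lceil8\log r\rceil+1$. There are at most $2^{jr}$ subspaces of codimension $j$ in $\Lambda$. The probability that one of them contains $2r$ vectors of $S$ is at most
$$2^{jr}(r^42^{-j})^{2r}\le2^{-r}.$$
If none does, then any $2r$ vectors of $S\cap\Lambda$ span a subspace $U$ of codimension $j'<j$ in $\Lambda$. A Lagrangian containing $U$ is determined by $j'$ vectors of the $2j'$-dimensional space $U^\perp/U$. This leaves at most $2^{2j^2}\le2^r$ possibilities.

By Markov's inequality, with probability $1-o(1)$ at least half of all Lagrangians have Properties 2 and 3. We choose $\mathcal{L}$ among them. •

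Fix these objects from now on. Although there are $2^{\Theta(r^2)}$ Lagrangians, they have few traces on small parts of $S$.

**Lemma 3.2** *If $Z\subseteq S$ and $|Z|\le z$, then the number of sets $\Lambda\cap Z$, with $\Lambda$ a Lagrangian, is at most*
$$2^{5r\log r+8\log^2(z+1)}.$$

**Proof** Call a set of at most $r$ pairwise orthogonal vectors a *clique*. If $Q$ is a maximal linearly independent subset of $\Lambda\cap Z$, then $Q$ is a clique and $\Lambda\cap Z=\mathrm{span}(Q)\cap Z$. It suffices to count the cliques in $Z$.

We show by induction on $t$ that there are at most $r^{5r}(z+1)^t$ cliques whenever $0.9^tz\le1$. A set with fewer than $6r^4$ vectors has at most $(6r^4)^r\le r^{5r}$ cliques. This covers $t=0$.

For $t>0$, repeatedly remove a vector as in Property 1 until fewer than $6r^4$ vectors remain. At most $r^{5r}$ cliques lie in the remainder. Any other clique has a member $v$ that is removed first. The rest of the clique lies among the vectors that are present at that time and orthogonal to $v$, and there are at most $0.9z$ of these. The total is at most
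$$r^{5r}+z\,r^{5r}(z+1)^{t-1}\le r^{5r}(z+1)^t.$$
Finally, take $t=\lceil7\log(z+1)\rceil$. •

## 3.2 Definition of the Classes

Let $h\ge1$ be an integer with $2^h\le r/8$. Put $\varepsilon=2^{-h}$ and $B=2^hw$. Then
$$B\le r^3,\qquad\varepsilon w\ge4r. \tag{5}$$
Bisect the interval of *positions* $\{1,\dots,B\}$ repeatedly, down to intervals of length $w$. An interval $I$ that gets bisected has a left half $I^-$ and a right half $I^+$. Both have length $aw$, where $a=a(I)$ is a power of 2.

For each such $I$, give every position $l\in I^+$ a list of $h+3$ indices from $\{1,\dots,2a\}$.

**Claim 3.3** *The lists can be chosen so that every set of at most $a$ indices contains the entire lists of at most $\varepsilon aw$ positions.*

**Proof of the Claim** Choose all entries independently and uniformly. A fixed set of at most $a$ indices contains a given list with probability at most $\varepsilon/8$. It contains at least $\varepsilon aw$ lists with probability at most $(e/8)^{\varepsilon aw}<2^{-2a}$. There are at most $2^{2a}$ index sets. •

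Let $x\in\{0,1\}^B$. Read the restriction of $x$ to $I^-$ as the coefficients of a polynomial of degree less than $a$ over the field with $2^w$ elements, and evaluate it at $2a$ fixed distinct points. A fixed bijection between the field and $\mathcal{L}$ turns the values into Lagrangians
$$\Lambda_{I,1}(x),\dots,\Lambda_{I,2a}(x).$$
Any $a$ of them determine $x$ on $I^-$. Each of the $h$ levels of bisection contributes $2^h$ pairs $(I,j)$, so there are $h2^h$ pairs in total.

An *instance* consists of a position $l$ together with one vector from $S_l$ for each $I$ with $l\in I^+$ and each entry $j$ of the corresponding list. The instance is *active* under $x$ if each of these vectors lies in its Lagrangian $\Lambda_{I,j}(x)$. Define
$$C_x=\{\text{instances that are active under }x\text{ and whose position }l\text{ has }x_l=1\},$$
and let $\mathcal{H}_{r,h}=\{C_x\mid x\in\{0,1\}^B\}$.

## 3.3 Analysis of the Traces

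**Lemma 3.4** *The class $\mathcal{H}=\mathcal{H}_{r,h}$ has a domain of size at most $2^{9rh^2}$ and satisfies $R_{EQ}(\mathcal{H})=\log|\mathcal{H}|=B$. For every set $Y$ of at most $m$ instances,*
$$\log|\mathcal{H}\sqcap Y|\le3w+16h2^h\big(r\log r+\log^2(m+1)\big).$$

**Proof** An instance contains at most $h(h+3)\le4h^2$ vectors. The domain therefore has at most $B2^{8rh^2}\le2^{9rh^2}$ elements.

Whether an instance at position $l$ is active depends only on $x_1,\dots,x_{l-1}$. By Property 2, every such prefix has an active instance at position $l$, and this instance belongs to $C_x$ exactly if $x_l=1$. We obtain a shattered tree of depth $B$. Together with (1), this gives $R_{EQ}(\mathcal{H})=\log|\mathcal{H}|=B$.

Let $Z\subseteq S$ be the set of vectors that occur in $Y$. Then $|Z|+1\le r(m+1)$. The *pattern* of $x$ is the tuple of all sets $\Lambda_{I,j}(x)\cap Z$. By Lemma 3.2, the logarithm of the number of patterns is at most
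$$16h2^h\big(r\log r+\log^2(m+1)\big).$$

Fix a pattern. It determines which instances of $Y$ are active. Let $P$ be the set of their positions. Given the pattern, $C_x\cap Y$ depends only on the restriction of $x$ to $P$. It remains to show that this restriction has at most $2^{3w}$ possible values.

We descend through the bisected intervals, starting with $I=\{1,\dots,B\}$.

**Case 1** $|P\cap I^+|\le\varepsilon|I|$.

There are at most $2^{\varepsilon|I|}$ possibilities for $x$ on $P\cap I^+$. We continue with $I^-$.

**Case 2** $|P\cap I^+|>\varepsilon|I|=2\varepsilon aw$.

Call an index $j$ *saturated* if $|\Lambda_{I,j}(x)\cap Z|\ge2r$. If $j$ occurs in the list of $l\in P\cap I^+$, then $\Lambda_{I,j}(x)\cap Z$ meets $S_l$. The sets $S_l$ are disjoint, so an unsaturated index occurs in the lists of fewer than $2r$ such positions. By (5), at most $2a\cdot2r\le\varepsilon aw$ positions of $P\cap I^+$ have an unsaturated index in their list.

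More than $\varepsilon aw$ lists therefore consist entirely of saturated indices. By Claim 3.3, more than $a$ indices are saturated. Choose $a$ of them. By Property 3, the pattern leaves at most $2^r$ possibilities for each of their Lagrangians. Hence there are at most $2^{ar}\le2^{\varepsilon|I|}$ possibilities for $x$ on all of $I^-$. We continue with $I^+$.

The course of the descent depends only on the pattern. It ends in an interval of length $w$, on which $x$ has at most $2^w$ values. The exponents add up to at most $\varepsilon(B+B/2+\cdots)+w\le3w$. •

## 3.4 Derivation of the Main Theorem

**Theorem 3.5** *There is an absolute constant $c>0$ with the following property. Let $\mathcal{C}$ be a class over a domain $X$ of size $n\ge4$ with $\log|\mathcal{C}|\ge\log^3n$. Then there is a class $\mathcal{C}'$ over $X$ such that $\Phi_{\mathcal{C}'}(m)\le\Phi_{\mathcal{C}}(m)$ for all $m$, and*
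$$R_{EQ}(\mathcal{C}')\ge\frac{c\log|\mathcal{C}|}{(\log\log n)^5},\qquad R_k(\mathcal{C}')\ge\frac{c\log_k|\mathcal{C}|}{(\log\log n)^5}\quad\text{for all }k\ge2.$$

**Proof** By Lemma 2.1, it suffices to treat $R_{EQ}$. Write $N=\log|\mathcal{C}|$, $d=d(\mathcal{C})$ and $\ell=\log(n/d)$. Sauer's Lemma gives $N\le d(\ell+2)$. If $\ell$ is below an absolute constant, then $\mathcal{C}'=\mathcal{C}$ works, because $R_{EQ}(\mathcal{C})\ge d$. We may thus assume that $\ell$ is large. In particular, $d\le N\le2d\ell$.

Choose
$$r=\Big\lfloor\frac{\ell}{9\log^2\ell}\Big\rfloor,\qquad h=\lfloor\log(r/8)\rfloor,\qquad\mu=3200\log^5\ell.$$
The class $\mathcal{H}=\mathcal{H}_{r,h}$ has at most $2^\ell=n/d$ instances. We have $2^h>r/16$, $w\ge r^2/2$ and $r\ge\ell/(10\log^2\ell)$. Lemma 3.4 therefore gives, for every $Y$,
$$\log|\mathcal{H}\sqcap Y|\le\mu B\Big(\frac1\ell+\frac{\log^2(|Y|+e)}{\ell^2}\Big). \tag{6}$$
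Also, $B\ge\ell$ and $8\mu B\le8\mu r^3\le\ell^3\le N$. Hence $t=\lfloor N/(8\mu B)\rfloor$ satisfies
$$1\le t\le d,\qquad t\ge\frac N{16\mu B},\qquad\frac dt\le2\ell^3.$$

Place $t$ copies of $\mathcal{H}$ on disjoint parts of $X$. Let $\mathcal{C}'$ consist of all unions of one concept from each copy. Concatenating the shattered trees shows that
$$R_{EQ}(\mathcal{C}')\ge tB\ge N/(16\mu),$$
which is the required bound.

It remains to compare the capacity functions. For $m\le d$ we have $\Phi_{\mathcal{C}}(m)=2^m$, so assume $m>d$. Apply (6) in each copy. Since $\log^2(s+e)$ is concave for $s\ge0$,
$$\log\Phi_{\mathcal{C}'}(m)\le\frac N8\Big(\frac1\ell+\frac{\log^2(m/t+e)}{\ell^2}\Big).$$
Put $y=\max\{0,\log(m/(ed))\}$. Then $m/t+e\le2^y\ell^4$, so $\log^2(m/t+e)\le2y^2+\ell$. It follows that
$$\log\Phi_{\mathcal{C}'}(m)\le\frac14\Big(\frac N\ell+\frac{Ny^2}{\ell^2}\Big).$$
The first term in the parentheses is at most $2d\le2\log\Phi_{\mathcal{C}}(m)$. If $y>0$, then Lemma 2.2 with $A=\ell/y>1$ bounds the second term by $2\log\Phi_{\mathcal{C}}(m)$ as well. Thus $\Phi_{\mathcal{C}'}(m)\le\Phi_{\mathcal{C}}(m)$. •

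Passing to $\mathcal{C}\cup\mathcal{C}'$, we obtain

**Corollary 3.6** *Every class $\mathcal{C}$ as in Theorem 3.5 is contained in a class over the same domain that obeys the lower bounds of the theorem and whose capacity function lies between $\Phi_{\mathcal{C}}$ and $2\Phi_{\mathcal{C}}$.*

## 3.5 Worst-Case Tightness of the General Lower Bound

**Theorem 3.7** *There are absolute constants $c_1,c_2>0$ such that, for all $2\le k\le n$ and $\gamma=\min\{\log n,(\log_kn)^2\}$,*
$$\frac{c_1\gamma}{\log^5(2\gamma)}\le\max_{\mathcal{C}}\frac{R_k(\mathcal{C})}{\max\{1,L_k(\mathcal{C})\}}\le c_2\gamma.$$
*The maximum ranges over all classes over $n$ instances.*

**Proof** We begin with the upper bound. Assume $d=d(\mathcal{C})\ge1$, and put $\lambda=\max\{1,L_k(\mathcal{C})\}\log k$. Since $\Phi_t(m)k^{-t}\le(1+1/k)^m$, definition (2) implies
$$\log\Phi_{\mathcal{C}}(m)\le\lambda+m\log(1+1/k)\qquad(m\le n).$$
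Taking $m=d$ gives $d\le2.5\lambda$. Sauer's Lemma then yields $\log|\mathcal{C}|=O(\lambda\log n)$.

The same inequality gives $\log\Phi_{\mathcal{C}}(m)\le12\lambda$ for $m\le3kd$. If $n\le3kd$, this bounds $\log|\mathcal{C}|$ directly. Otherwise Lemma 2.2 applies with $m=3kd$ and $A\le\log_kn$. In both cases $\log|\mathcal{C}|=O(\lambda(\log_kn)^2)$. The upper bound now follows from (1).

For the lower bound we may assume that $\gamma$ is large, since a class with two concepts has ratio 1. Let $h$ be the largest integer with $2^h\le10^{-4}\gamma/\log^5\gamma$, and put $r=\lfloor\log n/(9h^2)\rfloor$. Then
$$r\ge\frac{\log n}{10h^2}\ge\frac\gamma{10h^2},$$
so $r$ is large and $2^h\le r/8$. Take $\mathcal{H}=\mathcal{H}_{r,h}$ and pad its domain to size $n$ with instances that belong to no concept. We have
$$\frac{\log r}r\le\frac{10h^2\log\gamma}\gamma,\qquad\log^2k\le\frac{\log^2n}\gamma\le\frac{100h^4r^2}\gamma.$$
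By the choice of $h$, these inequalities imply
$$32h2^h(r\log r+\log^2k)\le w. \tag{7}$$

Consider the term for $m$ in (2). If $m\ge2kB$, choose $t=B$. Since $\Phi_B(m)\ge(2k)^B$ and $|\mathcal{H}|=2^B$, the term is at most 0. If $m<2kB$, choose $t=0$. Here $\log^2(m+1)\le2\log^2k+r\log r$, so Lemma 3.4 and (7) give $\log\Phi_{\mathcal{H}}(m)\le4w$. As (7) also gives $\log k\le w$, we conclude that
$$\max\{1,L_k(\mathcal{H})\}\le4w/\log k.$$
By Lemma 2.1, $R_k(\mathcal{H})\ge0.4\cdot2^hw/\log k$. The ratio is at least $2^h/10$. •

Theorem 3.7 concerns the particular expression (2), to which only subdomains of size $O(kd)$ contribute. Theorem 3.5 concerns any upper bound derived from the capacity function, even one that uses all of its values.

# 4 The Number of Breakpoints

For the powerset, one switch from $k$-ary queries to EQs is asymptotically optimal [12]. We now show how far this is from the general situation. A *block* is a maximal run of consecutive $k$-ary queries. By Lemma 2.1, a learner can avoid blocks altogether at the price of a factor $1/\kappa_k$.

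**Theorem 4.1** *For all $k\ge2$ and $0<\varepsilon<1$, there are $\delta>0$ and classes $\mathcal{C}$ with arbitrarily large $q=R_k(\mathcal{C})$ such that every learner using at most $\delta q$ blocks needs at least $(1-\varepsilon)q/\kappa_k$ queries.*

**Proof** Let $\mathcal{P}$ be the powerset of $\{1,\dots,d\}$. Theorem 2.12 of [12] states that
$$R_k(\mathcal{P})<1+\log_kd+d\log_k2+\min_t\big(t-\log_k\Phi_t(d)\big).$$
Some $t$ satisfies $\Phi_t(d)k^{-t}\ge(1+1/k)^d/(d+1)$, so the right side is $\kappa_kd+O(\log d)$. Fix $d$ with $R_k(\mathcal{P})+1\le(1+\varepsilon/2)\kappa_kd$, and let $h$ be any positive integer.

We use a theorem of Erdős and Hajnal [8]. For all $u\ge2$ and $\chi$, there is a finite $u$-uniform hypergraph in which two edges share at most one vertex and every vertex coloring with $\chi$ colors has a monochromatic edge. We may assume that no vertex is isolated.

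Starting from $\mathcal{D}_0=\{\emptyset\}$, define $\mathcal{G}_i$ and $\mathcal{D}_i$ for $i=1,\dots,h$.

1. For each $v\in\mathcal{P}$, take a copy of $\mathcal{D}_{i-1}$ on fresh instances. The concepts of $\mathcal{G}_i$ are the sets $v\cup C$, with $C$ in the copy belonging to $v$.
2. Take a hypergraph as above with $u=|\mathcal{G}_i|$ and $\chi=k^{hd}$. Give each edge $E$ a copy of $\mathcal{G}_i$ on fresh instances, a bijection from $E$ to that copy, and one further instance $p_E$. The class $\mathcal{D}_i$ has one concept for each vertex. It is the union, over the edges $E$ at that vertex, of $\{p_E\}$ and the concept assigned to the vertex by $E$.

Let $\mathcal{C}=\mathcal{D}_h$. We first bound $q$ from above. In $\mathcal{D}_i$, an EQ with hypothesis $\emptyset$ reveals an edge $E$ containing the target. An instance of another edge belongs to at most one concept of $E$. The learner omits these instances from its hypotheses, and a counterexample among them identifies the target. Hence $R_k(\mathcal{D}_i)\le1+R_k(\mathcal{G}_i)$.

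In $\mathcal{G}_i$, the learner finds $v$ by an optimal strategy for $\mathcal{P}$. A counterexample outside $\{1,\dots,d\}$ reveals $v$ at once. Hence $R_k(\mathcal{G}_i)\le R_k(\mathcal{P})+R_k(\mathcal{D}_{i-1})$, and
$$q\le(1+\varepsilon/2)\kappa_khd. \tag{8}$$

Next we show that a learner with at most $p$ blocks needs at least $(h-p)d$ queries. We may assume that it never asks more than $hd$ queries. The adversary proceeds in stages $i=h,\dots,1$. At the start of stage $i$, the version space contains a copy of $\mathcal{D}_i$.

If the next query begins a block, color the concepts of this copy by their sequences of answers to that block. At most $k^{hd}$ colors occur. The adversary picks a monochromatic edge and answers the whole block accordingly. If the next query is an EQ, it picks any edge. In both cases the version space retains a copy of $\mathcal{G}_i$.

The adversary now answers EQs with the instances $1,\dots,d$ of this copy, in order. The stage ends after $d$ such answers, or earlier if a new block begins. Either way, a copy of $\mathcal{D}_{i-1}$ survives. Each block cuts short at most one stage, so at least $(h-p)d$ EQs are asked.

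Taking $p=0$ and using Lemma 2.1 gives $q\ge\kappa_khd$, so $q$ tends to infinity with $h$. Put $\delta=\varepsilon/(4d)$. By (8), $p\le\delta q$ implies $p\le\varepsilon h/2$, and therefore
$$(h-p)d\ge(1-\varepsilon/2)hd\ge(1-\varepsilon)q/\kappa_k.$$
•

# References

[1] N. Alon. On the density of sets of vectors. *Discrete Mathematics*, 46:199–202, 1983.

[2] N. Alon, G. Moshkovitz, and N. Solomon. Traces of hypergraphs. arXiv:1804.10717, 2018.

[3] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[4] P. Auer and P. M. Long. Simulating access to hidden information while learning. In *Proceedings of the 26th Annual Symposium on Theory of Computing*, pages 263–272, 1994.

[5] B. Bollobás and A. J. Radcliffe. Defect Sauer results. *Journal of Combinatorial Theory (A)*, 72:189–208, 1995.

[6] B. Bukh and X. Goaoc. Shatter functions with polynomial growth rates. *SIAM Journal on Discrete Mathematics*, 33, 2019.

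[7] D. Conlon and A. Ferber. Lower bounds for multicolor Ramsey numbers. *Advances in Mathematics*, 378, 2021.

[8] P. Erdős and A. Hajnal. On chromatic number of graphs and set-systems. *Acta Mathematica Academiae Scientiarum Hungaricae*, 17:61–99, 1966.

[9] P. Frankl. On the trace of finite sets. *Journal of Combinatorial Theory (A)*, 34:41–45, 1983.

[10] R. Gelles. Coding for interactive communication: A survey. *Foundations and Trends in Theoretical Computer Science*, 13, 2017.

[11] A. Golovnev, O. Regev, and O. Weinstein. The minrank of random graphs. *IEEE Transactions on Information Theory*, 64, 2018.

[12] N. Klasner and H. U. Simon. General lower bounds on the query complexity within the exact learning model. Manuscript, Ruhr-Universität Bochum, 1998.

[13] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

[14] M. Li, J. Ma, and M. Rong. Recent advances in arrow relations and traces of sets. arXiv:2507.23375, 2025.

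[15] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[16] W. Maass and G. Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning*, 9:107–145, 1992.

[17] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory (A)*, 13:145–147, 1972.
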